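# WHEN AN UNKNOWN ERROR VARIANCE RESTORES COMPLETE LEARNING IN THE CONTROL OF A SIMPLE NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

A discounting Bayesian agent controls a regression with one regressor and normal errors. The intercept, slope and error variance are unknown. For smooth priors and utilities satisfying a nondegeneracy condition, which holds generically, every optimal policy almost surely either learns all three parameters or converges to an endpoint of the action space. The discount factor is arbitrary. For a risk neutral agent whose cost is smooth, strongly convex and steep at the endpoints, the two textbook priors give opposite answers. Complete learning has probability one under an independent normal-gamma prior, one knife-edge case aside, and probability zero under a conjugate normal-gamma prior.

## 1. INTRODUCTION

Does an agent who experiments optimally come to know the environment she controls? If so, rational expectations describe the long run. If not, a correctly specified model and unlimited data are compatible with a permanent mistake.

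Kiefer and Nyarko (1989) posed this question for the process $y_t=\alpha+\beta x_t+\varepsilon_t$, in which the agent chooses $x_t$. They proved that beliefs converge and, under a concavity assumption, that optimal actions converge. Convergent actions need not identify the slope, so the question of learning was left open. Their model allows unknown parameters in the error distribution, and they mention an unknown variance as an example. Their description of limit beliefs, however, takes the error distribution as known.

Most of the evidence points toward incomplete learning. It can be optimal in the models of Rothschild (1974), McLennan (1984), Easley and Kiefer (1988) and Aghion, Bolton, Harris and Jullien (1991). Lai and Robbins (1982) and den Boer and Zwart (2014) find it for least squares control rules, and Wieland (2000) studies it numerically for optimal ones. The strongest result we know is due to Kaji, Kandori and Yamamoto (2026a, b). They assume a normal prior and normal errors of known variance. At every discount factor, and at almost every parameter satisfying a regularity condition, every optimal policy then ends with an incorrect belief about the slope with probability one.

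One might expect an unknown variance to change nothing. The agent learns the variance whatever she does, and in the usual examples it does not affect her full-information action. We show that it reverses the conclusion. For smooth priors and utilities satisfying an explicit generic condition, *an optimal policy has probability zero of settling at an interior action without learning the truth* (Theorems 5.2 and 5.3). This holds at every discount factor and requires no concavity. The condition cannot be dropped: in a risk neutral example, the conjugate prior violates it and learning fails almost surely (Theorem 6.2).

The reason is as follows. If the agent settles down, her expected marginal reward must tend to zero, and this quantity is nearly a martingale. News about the slope and news about the level of $y$ are both proportional to the forecast error, so a suitable action makes them cancel. News about the variance comes from the *squared* forecast error, and no action cancels it. At date $t$ it gives the marginal reward a push of order $1/t$. These pushes are too small to identify the slope directly. But each one moves the action, which produces news about the slope, which moves the action again. Roughly speaking, a push grows into a substantial experiment with probability of order $1/t$, and $\sum 1/t$ diverges.

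Qiang and Bayati (2016) showed that observed exogenous covariates restore learning under a least squares rule. Here there are no covariates, and the agent differs from the one who fails to learn only in knowing less. Our proofs use Sternby's (1977) device of treating least squares as a Bayes estimate. The exclusion of exceptional limits is related to the almost-everywhere impossibility of superefficiency (Le Cam 1953) and to the nonconvergence arguments of Pemantle (1990). The proof for the conjugate prior uses the contraction mechanism identified by Kaji, Kandori and Yamamoto.

Section 2 describes the model. Section 3 derives a first-order inequality for optimal policies that needs no smoothness of the value function. Section 4 studies beliefs under arbitrary policies. Section 5 contains the main theorem, and Section 6 treats the standard priors. The longer proofs are in the Appendix.

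All results concern one agent, one regressor and normal errors. They are statements about limits, and we give no rate of learning.

## 2. THE MODEL: BELIEFS, POLICIES AND REWARDS

The action space $X$ is a compact interval with nonempty interior $X^\circ$. The parameter is $\theta=(\alpha,\beta,\tau)\in R^2\times(0,\infty)$, where $\tau$ is the reciprocal of the error variance. After choosing $x_t\in X$ the agent observes

$$y_t=\alpha+\beta x_t+\varepsilon_t,\qquad \varepsilon_t=\xi_t/\sqrt\tau. \tag{2.1}$$

The $\xi_t$ are independent standard normal variables, independent of $\theta$.

A *policy* gives each $x_{t+1}$ as a Borel function of $y_1,\dots,y_t$. Let $\mathcal F_t$ be the $\sigma$-field generated by these outcomes, $\mu_t$ the posterior given $\mathcal F_t$, and $E_t$ the conditional expectation, for $t\le\infty$. The prior and the policy determine a joint law $P$ of parameter and data, to which "almost surely" refers. Learning is *complete* if $\mu_t$ converges weakly to the point mass at $\theta$.

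Utility is $u(x,y)$. With $\xi$ standard normal, define

$$U(x,m,\tau)=E\,u(x,m+\xi/\sqrt\tau),\qquad r(x,\theta)=U(x,\alpha+\beta x,\tau).$$

Subscripts $x,J,m,\tau,\lambda$ on functions denote partial derivatives. Put $\rho=1+|\alpha|+|\beta|+\tau+1/\tau$. We assume the following throughout.

**(A.1)** $u$ is Borel, continuous in $x$ on $X$ and infinitely differentiable in $x$ on $X^\circ$. It is bounded in absolute value by a polynomial in $|y|$, and so is each $x$-derivative on each compact subinterval of $X^\circ$. For no $x\in X^\circ$ is $u(x,\cdot)$ almost everywhere constant. Also, $\sup_x|r(x,\theta)|$ has finite prior mean.

**(A.2)** The prior has a positive, infinitely differentiable density $f$. For every $p$ and every partial derivative $Df$, including $f$ itself, $\rho^p\tau^n|Df|$ is bounded for some $n\ge0$.

By (A.1), $U$ is smooth for $x\in X^\circ$. The functions $U_x$ and $U_m$ are real analytic in $(m,\tau)$, and $U_m(x,\cdot,\cdot)$ is not identically zero. The likelihood is at most $\tau^{t/2}$, so (A.2) makes $E_t\rho^p$ finite from some nonrandom date on. From that date it is a nonnegative martingale, and hence almost surely bounded.

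Fix a discount factor $\delta\in(0,1)$. A policy is *optimal* if it maximizes $E\sum_{t\ge1}\delta^{t-1}r(x_t,\theta)$. For existence see Kiefer and Nyarko (1989, Section 3) and Schäl (1975). Our results apply to every optimal policy.

Let $\bar x_t$ and $\bar y_t$ be the sample means, and define

$$J_t=\sum_{s\le t}(x_s-\bar x_t)^2,\qquad z_t=x_{t+1}-\bar x_t .$$

Thus $z_t$ is the size of the next experiment, and

$$\bar x_{t+1}-\bar x_t=\frac{z_t}{t+1},\qquad J_{t+1}-J_t=\frac{t}{t+1}\,z_t^2. \tag{2.2}$$

Let $\hat\beta_t$ be the least squares slope, taken to be zero if $J_t=0$. Define $\hat\tau_t$ so that $t/\hat\tau_t$ is the residual sum of squares. In terms of the level $m=\alpha+\beta\bar x_t$, the posterior density is proportional to

$$\tau^{t/2}e^{-t\tau[(m-\bar y_t)^2+1/\hat\tau_t]/2}\;\cdot\; f(m-\beta\bar x_t,\beta,\tau)\,e^{-\tau J_t(\beta-\hat\beta_t)^2/2}. \tag{2.3}$$

Accordingly, let $\nu(x,J,\lambda,m,\tau)$ be the distribution of $\beta$ with density proportional to

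$$f(m-\beta x,\beta,\tau)\,e^{-\tau J(\beta-\lambda)^2/2}.$$

Write $b$ for its mean and $v>0$ for its variance. Both are smooth functions of the five arguments.

The marginal reward at an interior action is

$$G(x)=\partial r(x,\theta)/\partial x=U_x+\beta U_m .$$

Its mean under $\nu$ is

$$H(x,J,\lambda,m,\tau)=U_x(x,m,\tau)+b(x,J,\lambda,m,\tau)\,U_m(x,m,\tau). \tag{2.4}$$

When $\bar x_t\in X^\circ$ and $t$ is large, define

$$N_t=E_tG(\bar x_t),\qquad Y_{t+1}=E_{t+1}G(\bar x_t)-E_tG(\bar x_t).$$

So $N_t$ is the expected marginal reward at the average past action, and $Y_{t+1}$ is the revision caused by the next outcome.

## 3. A NECESSARY CONDITION FOR AN OPTIMAL POLICY

An agent forgoes current reward only if the information gained will affect what she does. The next result makes this quantitative.

**THEOREM 3.1.** *Let the policy be optimal and let $I\subset X^\circ$ be a compact interval. There are constants $C$ and $p$ such that, for all large $t$, almost surely on $\{\bar x_t,x_{t+1}\in I\}$,*

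$$|N_t|\le C\sum_{n\ge0}\delta^nE_t\big[(1+|\xi_{t+1}|)\,\rho^p\,|z_{t+n}|\big]. \tag{3.1}$$

PROOF. Replace $x_{t+1}$ by $x_{t+1}+h$, and keep all later actions the same functions of the outcomes. Given $\theta$ and $\mathcal F_t$, this multiplies the law of the future outcomes by $\exp(h\tau\beta\varepsilon_{t+1}-h^2\tau\beta^2/2)$.

The change can be confined to any event in $\mathcal F_t$. Hence, almost surely, no feasible rational $h$ raises the conditional expected payoff. Given $\theta$, the derivative of that payoff is bounded near $h=0$ by a constant times a power of $\rho$. We may therefore differentiate under $E_t$, and obtain

$$0=E_tG(x_{t+1})+\sum_{n\ge1}\delta^nE_t\Big[\sqrt\tau\,\beta\,\xi_{t+1}\big(r(x_{t+n+1},\theta)-r(\bar x_t,\theta)\big)\Big].$$

Subtracting $r(\bar x_t,\theta)$ is harmless, since $\xi_{t+1}$ has mean zero given $\theta$ and $\mathcal F_t$.

By (A.1), we can choose $C$ and $p$ so that, for $x\in I$ and $x'\in X$,

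$$|G(x)|+|G'(x)|\le C\rho^p,\qquad \sqrt\tau\,|\beta|\,|r(x',\theta)-r(x,\theta)|\le C\rho^p|x'-x|. \tag{3.2}$$

By (2.2), $|x_{t+n+1}-\bar x_t|\le\sum_{i=0}^n|z_{t+i}|$. Also $|N_t-E_tG(x_{t+1})|\le C|z_t|E_t\rho^p$. Substituting these bounds and changing the order of summation gives (3.1). Q.E.D.

## 4. LIMITING BEHAVIOR OF THE POSTERIOR PROCESS

In this section the policy is arbitrary. The first result identifies the limit beliefs. For a known variance and a normal prior it is standard (Sternby 1977; Kaji, Kandori and Yamamoto 2026a, Lemma 3).

**THEOREM 4.1.** *Almost surely the following hold.*

(i) *If $J_\infty=\infty$, learning is complete.*

(ii) *If $J_\infty<\infty$, then $x_t$ has a limit $x_\infty$ and $\bar x_t-x_\infty=o(t^{-1/2})$. Moreover $\hat\beta_t$ has a finite limit $\hat\beta_\infty$, $\bar y_t\to m_\infty=\alpha+\beta x_\infty$, and $\hat\tau_t\to\tau$. The agent learns $m_\infty$ and $\tau$, and her limit belief about $\beta$ is $\nu(x_\infty,J_\infty,\hat\beta_\infty,m_\infty,\tau)$.*

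We call $(x_\infty,J_\infty,\hat\beta_\infty,m_\infty,\tau)$ the *limit state*. The next theorem says that no action can cancel the news about the variance.

**THEOREM 4.2.** *Almost surely on $\{J_\infty<\infty,\ x_\infty\in X^\circ\}$, $N_t$ converges to the value of $H$ at the limit state. If $U_m\neq0$ and $H_\tau\ne0$ there, then*

$$\liminf_{t\to\infty}\frac{E_t|Y_{t+1}|}{|z_t|+1/t}>0. \tag{4.1}$$

The limit state is endogenous, so a policy might steer it to a place where $U_m$ or $H_\tau$ vanishes. The last result of this section limits such steering. Let $\zeta=(x_\infty,J_\infty,m_\infty,\tau)$. From now on $\nabla$ denotes the gradient in $(m,\tau)$ only.

**THEOREM 4.3.** *Let $F(x,J,m,\tau)$ and $\Lambda(x,J,m,\tau)$ be continuously differentiable on an open set. Let $D$ be the event that $0<J_\infty<\infty$, that $\zeta$ lies in this set, and that $F(\zeta)=0$ and $\nabla F(\zeta)\neq0$.*

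(i) *If $F$ does not depend on $J$, then $P(D)=0$.*

(ii) *In any case, $P\big(D\cap\{F_J(\zeta)\ne0,\ \hat\beta_\infty=\Lambda(\zeta)\}\big)=0$.*

## 5. OPTIMIZATION AND COMPLETE LEARNING

Parts (i) and (ii) of the next theorem are a version of Theorem 5.1 of Kiefer and Nyarko. The equation $H=0$ is the corresponding first-order condition. The new fact is that optimality imposes a second equation on the limit state.

**THEOREM 5.1.** *Under an optimal policy, almost surely the following hold.*

(i) *If $J_\infty=\infty$, then $r(x_t,\theta)\to\max_xr(x,\theta)$.*

(ii) *If $J_\infty<\infty$, then $x_\infty$ maximizes $E_\infty r(\cdot,\theta)$.*

(iii) *If $J_\infty<\infty$ and $x_\infty\in X^\circ$, then $H=0$ and $U_mH_\tau=0$ at the limit state.*

To use this, consider points $(x,m,\tau)$ with $x\in X^\circ$ and $U_m\ne0$. The slope that makes $x$ satisfy the first-order condition is

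$$B(x,m,\tau)=-U_x/U_m.$$

When $J=0$, the mean $b$ is the prior conditional mean $b_0(x,m,\tau)=E[\beta\mid\alpha+\beta x=m,\tau]$. When $J>0$, the laws $\nu$ form an exponential family in $\lambda$ with support $R$. Thus $b_\lambda=\tau Jv>0$, and $b$ ranges over $R$. There is therefore a unique smooth function $\Lambda(x,J,m,\tau)$ such that

$$b(x,J,\Lambda,m,\tau)=B(x,m,\tau). \tag{5.1}$$

It is the least squares estimate at which the agent's expected marginal reward at $x$ is zero.

Call a smooth function *flat* at a point if it vanishes there together with all its partial derivatives, of every order, in $(m,\tau)$.

**CONDITION (V).** *Neither $B-b_0$ nor $\Lambda_\tau$ is flat at any point of its domain.*

The condition involves only the prior and the utility function. It does not involve the discount factor or the value function.

**THEOREM 5.2.** *Suppose that (A.1), (A.2) and Condition (V) hold. For every $\delta\in(0,1)$ and every optimal policy, almost surely one of the following occurs.*

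(a) *Learning is complete and $r(x_t,\theta)\to\max_xr(x,\theta)$.*

(b) *The actions converge to an endpoint of $X$ that maximizes $E_\infty r(\cdot,\theta)$.*

Since $f$ is positive, the conclusion also holds with probability one at Lebesgue-almost every fixed $\theta$.

Condition (V) can fail only if infinitely many equations in at most four unknowns have a common solution. It is generic in the following sense.

**THEOREM 5.3.** *Let $u$ and $f$ satisfy (A.1) and (A.2). For $c\in R^6$ put $q_c(\tau)=\sum_{j=1}^6c_je^{-j\tau}$, and let $f_c$ be the density proportional to $f\exp(q_c(\tau)\arctan\beta)$. Then $u$ and $f_c$ satisfy (A.1) and (A.2) for every $c$, and Condition (V) for Lebesgue-almost every $c$.*

As $c\to0$, the ratio $f_c/f$ tends to one uniformly. So arbitrarily small smooth changes in the prior remove incomplete learning at interior actions, for all discount factors at once.

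## 6. EXAMPLES

Let $\tau$ have a gamma distribution with shape greater than one, and let $\Sigma$ be positive definite. Given $\tau$, let $(\alpha,\beta)$ be normal with a fixed mean. The prior is *independent* if the covariance matrix is $\Sigma$, and *conjugate* if it is $\Sigma/\tau$. Both priors satisfy (A.2). For both, $b_0$ is affine in $m$ and free of $\tau$.

**PROPOSITION 6.1.** *Let $u$ satisfy (A.1).*

(i) *Suppose the prior is independent and $u=u_0(x)+u_1(x)y+u_2y^2$, with $u_2$ constant. Then (V) holds unless, for some $x\in X^\circ$, the polynomial $m\mapsto U_x+b_0U_m$ is identically zero.*

(ii) *Suppose the prior is conjugate. Then (V) holds if and only if there is no $x\in X^\circ$ for which $B_\tau(x,\cdot,\cdot)$ is identically zero.*

PROOF. Let $A$ be the prior precision of $\beta$ given $(\alpha+\beta x,\tau)$. Then $b=(Ab_0+\tau J\lambda)/(A+\tau J)$, so

$$\Lambda=B+\frac{A}{\tau J}(B-b_0).$$

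In case (i), $A$ and $B$ are free of $\tau$, and $\Lambda_\tau=-A(B-b_0)/(\tau^2J)$. Flatness of either function in (V) therefore forces the polynomial $U_x+b_0U_m=U_m(b_0-B)$ to vanish identically.

In case (ii), $A/\tau$ is free of $\tau$, so $\Lambda_\tau=(1+A/(\tau J))B_\tau$. Also $(B-b_0)_\tau=B_\tau$. Thus (V) fails exactly when $B_\tau$ is flat somewhere. Since $U_m^2B_\tau$ is analytic on $R\times(0,\infty)$, this means that it vanishes identically for that $x$. Q.E.D.

*The example of Kiefer and Nyarko.* Take $u=-(y-y^*)^2-x^2$, $X=[-L,L]$, and an independent prior. The polynomial in (i) is $-2x-2b_0(m-y^*)$. It vanishes identically only if $x=0$ and $E\beta=\mathrm{Cov}(\alpha,\beta)=0$. For every other independent prior, Theorem 5.2 applies.

The unconstrained maximizer of $E_\infty r(\cdot,\theta)$ is $E_\infty[\beta(y^*-\alpha)]/(1+E_\infty\beta^2)$. By the Cauchy–Schwarz inequality its square is at most $E_\infty(y^*-\alpha)^2/4$. Outcome (b) requires this square to be at least $L^2$. Markov's inequality then gives, at every discount factor,

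$$P(\text{complete learning})\ \ge\ 1-\frac{E(y^*-\alpha)^2}{4L^2}.$$

*Preferences that respond to risk.* Let $u=1\{y\ge y^*\}-c(x)$, with $c$ smooth on $X$ and $c'>0$. Then $B=c'(x)/U_m$ varies with $\tau$. By (ii), Theorem 5.2 applies even under a conjugate prior.

*A zero-one contrast.* When costs are steep at the endpoints, outcome (b) cannot occur, and the role of the prior is seen most clearly.

**THEOREM 6.2.** *Let $u=y-c(x)$, where $c$ is continuous on $X$ and smooth on $X^\circ$, $c''\ge\kappa>0$, and $c'$ maps $X^\circ$ onto $R$. Let $x^*=(c')^{-1}(\beta)$ be the full-information action. Fix any $\delta\in(0,1)$ and any optimal policy.*

(i) *Let the prior be independent. Exclude the case in which $x^0=-\mathrm{Cov}(\alpha,\beta)/\mathrm{Var}(\beta)$ lies in $X^\circ$ and $c'(x^0)=E\beta$. Then almost surely learning is complete and $x_t\to x^*$.*

(ii) *Let the prior be conjugate. Then almost surely learning is incomplete and $x_t$ converges to an interior action different from $x^*$.*

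An example is $c(x)=-\sqrt{1-x^2}$ on $[-1,1]$. In the excluded case, the myopically optimal first action reveals nothing about $\beta$, however often it is repeated.

## 7. CONCLUSION

In a controlled simple regression with normal errors, treating the variance as known is a substantive assumption. When the variance is unknown, an interior limit with incomplete learning must satisfy a second equation in addition to the usual first-order condition. Under Condition (V), which is generic among the smooth priors considered here, the probability of satisfying both is zero. The agent then learns the truth or ends at a corner, however impatient she is.

The argument depends on a barely divergent series, so we expect this learning to be very slow. Its rate remains to be determined. So does the outcome with several regressors or with an error distribution of unknown shape.

## APPENDIX

We use the following form of dominated convergence (Blackwell and Dubins 1962, Theorem 2).

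**(D)** If $\sup_t|Z_t|$ is integrable and $Z_t\to Z$ almost surely on an event $D\in\mathcal F_\infty$, then $E_tZ_t\to E_\infty[Z1_D]$ almost surely on $D$.

*An Auxiliary Measure.*

Let $t_0$ be the first $t\ge3$ with $J_t>0$. The residual sum of squares at $t_0$ is almost surely positive. On $\{t_0<\infty\}$, replace $\mu_{t_0}$ by the posterior from the improper prior $d\alpha\,d\beta\,d\tau/\tau$. Leave unchanged the law of the data up to $t_0$, the policy, and the law of later shocks given $\theta$. Call the resulting measure $\tilde P$. Both posteriors have positive densities, so $\tilde P$ and $P$ have the same null sets.

Under $\tilde P$, for $t\ge t_0$, the posterior of $\tau$ is gamma with shape $t/2-1$ and rate $t/(2\hat\tau_t)$. Given $\tau$ and $\mathcal F_t$, the variables $\alpha+\beta\bar x_t$ and $\beta$ are independent and normal, with means $\bar y_t$ and $\hat\beta_t$ and variances $1/(t\tau)$ and $1/(\tau J_t)$. Normal updating then shows that, given $\tau$ and $\mathcal F_t$,

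$$\hat\beta_{t+1}-\hat\beta_t\ \text{ is normal with mean }0\text{ and variance }\ \tau^{-1}(J_t^{-1}-J_{t+1}^{-1}). \tag{1}$$

We also write

$$\eta=(\alpha+\beta\bar x_t,\tau),\qquad\eta_t=(\bar y_t,\hat\tau_t),\qquad W_t=\sqrt t\,(\eta-\eta_t).$$

*Proofs.*

**PROOF OF THEOREM 4.1.** Under $\tilde P$, given $\tau$ and $\mathcal F_{t_0}$, the sequence $\hat\beta_t$ is an $L^2$-bounded martingale, so it converges. For each $K$, the conditional mean of $(\beta-\hat\beta_t)^21\{J_t\ge K\}$ is at most $1/(\tau K)$. By Fatou's lemma, the limit equals $\beta$ on $\{J_\infty=\infty\}$. These almost sure statements hold under $P$ too.

On $\{J_\infty=\infty\}$, the law of large numbers for $y_t-\beta x_t$ then recovers $\alpha$ and $\tau$. So $\theta$ agrees on this event with an $\mathcal F_\infty$-measurable variable. Since $\mu_t\to\mu_\infty$ weakly (Kiefer and Nyarko 1989, Theorem 4.1), part (i) follows.

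Now let $J_\infty<\infty$. By (2.2), $z_t\to0$ and

$$\sum_{s\ge t}|\bar x_{s+1}-\bar x_s|\le\big(2(J_\infty-J_t)/t\big)^{1/2}=o(t^{-1/2}).$$

This gives the claims about $x_t$, $\bar x_t$ and $\bar y_t$. The residual sum of squares is $\sum_{s\le t}(\varepsilon_s-\bar\varepsilon_t)^2-J_t(\hat\beta_t-\beta)^2$, so $\hat\tau_t\to\tau$.

Fix a path on which these limits exist, write $\tau_\infty=\lim\hat\tau_t$, and regard $\theta$ as a draw from $\mu_t$. By (2.3), the density of $\eta$ is proportional to $k_t(\eta)Z_t(\eta)$. Here $k_t$ is the first factor of (2.3), normalized to be a normal-gamma density, and $Z_t$ is the integral of the second factor over $\beta$.

Under $k_t$, each negative moment of $\tau$ is eventually bounded, and

$$W_t\ \text{ converges in law, with all moments, to }\ N\big(0,\mathrm{diag}(1/\tau_\infty,\,2\tau_\infty^2)\big). \tag{2}$$

By (A.2), $Z_t\le C\tau^{-n}$, and $Z_t$ converges locally uniformly to a positive continuous function. Hence the $L^2(k_t)$ distance between $Z_t/\int k_tZ_t$ and $1$ tends to zero. So (2) also holds under $\mu_t$. Given $\eta$, the law of $\beta$ is $\nu(\bar x_t,J_t,\hat\beta_t,\eta)$, which is continuous in its arguments. This proves (ii). Q.E.D.

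**PROOF OF THEOREM 4.2.** Fix a path as in the preceding proof, with $x_\infty\in X^\circ$ and with every posterior moment of $\rho$ eventually bounded. Write $G=G(\bar x_t)$. Weak convergence and uniform integrability give $N_t\to H$. Here and below, $H$, its derivatives, $U_m$ and $v$ are evaluated at the limit state.

Let $\chi_t(m,\tau)=\exp\{i(m-\bar y_t)-1/(2\tau)\}$. Given $\theta$ and $\mathcal F_t$, the mean of $e^{i(y_{t+1}-\bar y_t)}$ is $\chi_t(\eta)e^{i\beta z_t}$. Using $\mathrm{Cov}_t(G,Z)=E_t[(G-E_tG)Z]$ for complex $Z$, we obtain

$$E_t\big[Y_{t+1}e^{i(y_{t+1}-\bar y_t)}\big]=\mathrm{Cov}_t(G,\chi_t)+iz_t\,\mathrm{Cov}_t(G,\beta\chi_t)+O(z_t^2). \tag{3}$$

By Theorem 4.1 and uniform integrability, the second covariance tends to $e^{-1/(2\tau_\infty)}U_mv$.

In the first covariance we may replace $G$ by its conditional mean given $\eta$, which is $H^{(t)}(\eta)=H(\bar x_t,J_t,\hat\beta_t,\eta)$. The gradients of $H^{(t)}$ converge locally uniformly, and its posterior moments are bounded by those of $G$. By (2), the posterior probability that $\eta$ is more than a fixed distance from $\eta_t$ decreases faster than any power of $t$. Consequently

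$$E_t\Big|\sqrt t\,\big(H^{(t)}(\eta)-H^{(t)}(\eta_t)\big)-\nabla H\cdot W_t\Big|^2\to0.$$

The same holds for $\chi_t$, whose gradient at $\eta_t$ tends to $e^{-1/(2\tau_\infty)}\big(i,\,1/(2\tau_\infty^2)\big)$. By (2), the right side of (3) therefore equals

$$e^{-1/(2\tau_\infty)}\left[\frac{H_\tau}{t}+i\Big(\frac{H_m}{\tau_\infty t}+U_mv\,z_t\Big)\right]+o\big(|z_t|+1/t\big).$$

If $H_\tau$ and $U_m$ are nonzero, the bracket is an invertible real-linear function of $(1/t,z_t)$. The left side of (3) has modulus at most $E_t|Y_{t+1}|$, so (4.1) follows. Q.E.D.

**PROOF OF THEOREM 4.3.** We work under $\tilde P$. Let $D'\in\mathcal F_\infty$ be the event claimed to be null, and suppose that it is not. Put $\zeta_t=(\bar x_t,J_t,\bar y_t,\hat\tau_t)$ and $R_t=J_\infty-J_t$. On $D'$, Theorem 4.1 and the mean value theorem give

$$0=F(\zeta_t)+\big(F_J(\zeta)+o(1)\big)R_t+t^{-1/2}\big[(\nabla F(\zeta)+o(1))\cdot W_t+o(1)\big]. \tag{4}$$

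In case (i) the term in $R_t$ is absent.

By (D), we can fix a path $\omega\in D'$ whose conditional laws $Q_t=\tilde P(\cdot\mid\mathcal F_t)(\omega)$ have the following properties.

- $Q_t(D')\to1$.
- The $o(1)$ terms in (4), and $\sqrt t\,(x_\infty-\bar x_t)$, tend to zero in $Q_t$-probability.
- $\zeta$ tends to the constant $\zeta(\omega)$ in $Q_t$-probability.

Under $Q_t$, the quantities $\zeta_t$ and $\hat\beta_t$ are constants. The explicit form of the posterior shows that $W_t$ has a nondegenerate normal limit law.

(i) By (4), $\nabla F(\zeta(\omega))\cdot W_t$ differs from a constant by an amount tending to zero in probability. This contradicts its nondegenerate normal limit.

(ii) Put $g_t=-F(\zeta_t)/F_J(\zeta(\omega))$ and $a=\nabla F(\zeta(\omega))/F_J(\zeta(\omega))$. Then $g_t\to0$ and $a\ne0$. With errors tending to zero in $Q_t$-probability,

$$(1+o(1))R_t=g_t-t^{-1/2}\big(a\cdot W_t+o(1)\big).$$

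Now $R_t\ge0$, while the limit law of $a\cdot W_t$ is unbounded above. This forces $\sqrt t\,g_t\to+\infty$. Hence $R_t/g_t\to1$ and $\zeta-\zeta_t=O(g_t)$ in probability. Since $\hat\beta_\infty=\Lambda(\zeta)$ on $D'$,

$$\big(\hat\beta_\infty-\Lambda(\zeta_t)\big)/\sqrt{g_t}\to0\quad\text{in }Q_t\text{-probability}. \tag{5}$$

On the other hand, by (1) the increments of $(\hat\beta_s)_{s\ge t}$ are conditionally normal. Their variances are predictable in the filtration enlarged by $\tau$. Interpolating them by independent Brownian bridges represents $\hat\beta_\infty-\hat\beta_t$ as the value of a standard Brownian motion at time $\tau^{-1}(J_t^{-1}-J_\infty^{-1})$.

This time, divided by $g_t$, converges in probability to a positive constant. By scaling and path continuity, $(\hat\beta_\infty-\hat\beta_t)/\sqrt{g_t}$ has a nondegenerate normal limit. That contradicts (5). Q.E.D.

*Comment on the proof of Theorem 5.1.* Suppose that (4.1) holds. Together with (3.1), it says that over the discounting horizon $N_t$ moves by at least a fixed fraction of $|N_t|+1/t$, in a weighted mean. We apply to $N_t$ a version of the absolute value function smoothed at scale $1/t$, as in Tanaka's formula. Its expectation must then rise by an amount of order at least $1/(t\sqrt{\log t})$ per period. But that expectation is bounded.

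**PROOF OF THEOREM 5.1.** The agent may switch at date $t$ to any fixed action $x$. Hence, almost surely,

$$(1-\delta)\sum_{n\ge0}\delta^nE_tr(x_{t+n+1},\theta)\ge\max_x E_tr(x,\theta). \tag{6}$$

By martingale convergence in $C(X)$, $E_tr(\cdot,\theta)\to E_\infty r(\cdot,\theta)$ uniformly. Part (ii) now follows from (D). For (i), bound each term with $n\geq 1$ by $E_t\max_xr(x,\theta)$ and let $t\to\infty$.

For (iii), work on $\{J_\infty<\infty,\ x_\infty\in X^\circ\}$. The right side of (3.1) is at most $C(E_t\rho^{2p})^{1/2}(E_t\sup_{s\ge t}z_s^2)^{1/2}$, which tends to zero by (D). So $H=0$ by Theorem 4.2. By the same theorem, it remains to show that (4.1) holds with probability zero on this event.

*Step 1: localization.* Fix a compact interval $I\subset X^\circ$, an exponent $p$ as in (3.1) and (3.2), an integer $K$, and a large date $t_1\ge3$. Put $\ell_t=\sqrt{\log t}$. Let $\sigma$ be the first $t\ge t_1$ at which one of the following fails:

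$$\bar x_t,x_{t+1}\in I,\qquad J_t\le K,\qquad E_t\rho^{p+2}\le K,\qquad|y_t|\le K\ell_t,$$

$$|z_t|+1/t\le K\,E_t|Y_{t+1}|. \tag{7}$$

On almost every path in question, $\sigma=\infty$ for one of countably many choices of $I$, $K$ and $t_1$. So it suffices to prove $P(\sigma=\infty)=0$. Below, expectations are restricted to $\{\sigma>t_1\}$, and $C$ denotes constants that do not depend on $t$ or $n$.

For $t<\sigma$ write $N_{t+1}=N_t+Y_{t+1}+d_{t+1}$, where $d_{t+1}=E_{t+1}[G(\bar x_{t+1})-G(\bar x_t)]$. By (3.2), $E_t|d_{t+1}|\le C|z_t|/t$. By (2.2), $\sum_{t<\sigma}z_t^2\le C$. Also $|N_{t\wedge\sigma}|\le CE_{t\wedge\sigma}\rho^p$. Therefore

$$E\sum_{t_1\le t<\sigma}|d_{t+1}|<\infty,\qquad\sup_{t\ge t_1}E|N_{t\wedge\sigma}|<\infty. \tag{8}$$

*Step 2: the marginal reward must move.* For $t_1\le t<\sigma$ define

$$a_t=|N_t|+\frac1t,\qquad\Delta_{t,n}=\sum_{s=t}^{t+n}1\{s<\sigma\}Y_{s+1},\qquad w_t=1+\min(|y_{t+1}|,K\ell_{t+1}).$$

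Then $E_t\Delta_{t,n}=0$, $E_tw_t^2\le C$ and $1\le w_t\le C\ell_t$.

By (7), the term $n=0$ of (3.1), together with $1/t$, is at most $CE_t|\Delta_{t,0}|$. For $n\ge1$, on $\{t+n<\sigma\}$, equation (2.1) gives $1+|\xi_{t+1}|\le C\rho^2w_t$. On the same event,

$$|z_{t+n}|\le KE_{t+n}|Y_{t+n+1}|\le2KE_{t+n}|\Delta_{t,n}|.$$

The last step uses $E|Y|\le2E|Y+k|$, valid for centered $Y$ and constant $k$. Conditioning the $n$th term of (3.1) on $\mathcal F_{t+n}$, we get

$$a_t\le C\sum_{n\ge0}\delta^nE_t\big[w_t|\Delta_{t,n}|\big]+Ce_t, \tag{9}$$

where

$$e_t=1\{t<\sigma\}\sum_{n\ge1}\delta^nE_t\big[(1+|\xi_{t+1}|)\rho^p1\{\sigma\le t+n\}\big].$$

To control $e_t$, use $1+|\xi_{t+1}|\le3\ell_t+|\xi_{t+1}|1\{|\xi_{t+1}|>2\ell_t\}$. The last term is independent of $(\theta,\mathcal F_t)$ and has mean at most $t^{-2}$. At most $n$ dates $t$ satisfy $t<\sigma\le t+n$. Hence

$$\sum_{t\ge t_1}\frac{Ee_t}{\ell_t}\le CK\Big(\sum_nn\delta^n+\sum_tt^{-2}\Big)<\infty. \tag{10}$$

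Let $h_t(s)=\min(s^2/a_t,|s|)$. Considering $|s|\le a_t$ and $|s|>a_t$ separately gives, for every $\gamma>0$,

$$w_t|s|\le\gamma w_t^2a_t+(\gamma^{-1}+C\ell_t)\,h_t(s).$$

Insert this in (9), and take $\gamma$ small enough to absorb the first term on the left. Then

$$a_t\le C\ell_t\sum_{n\ge0}\delta^nE_th_t(\Delta_{t,n})+Ce_t. \tag{11}$$

*Step 3: it cannot keep moving.* Define

$$\phi(s)=|s|+2-2\sqrt{1+|s|},\qquad\Phi_t(s)=\phi(ts)/t.$$

The function $\Phi_t$ is convex, $|\Phi_t'|\le1$, and $0\le\Phi_t(s)\le|s|$. It is nondecreasing in $t$, because $\phi$ is convex and $\phi(0)=0$.

Its second derivative is $(t/2)(1+t|s|)^{-3/2}$. When $|s-N_t|\le a_t$ we have $1+t|s|\le2ta_t$, so the second derivative is at least $(ta_t)^{-1/2}/(6a_t)$. Taylor's theorem on this interval, and convexity outside it, give

$$\Phi_t(N_t+s)-\Phi_t(N_t)-\Phi_t'(N_t)s\ \ge\ \tfrac1{12}(ta_t)^{-1/2}h_t(s)\quad\text{for all }s. \tag{12}$$

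Put

$$S_t=\Phi_t(N_{t\wedge\sigma})+\sum_{t_1\le s<t\wedge\sigma}|d_{s+1}|.$$

Then $S_t\ge0$, and $\sup_tES_t<\infty$ by (8). For $t<\sigma$, the Lipschitz and monotonicity properties of $\Phi_t$ imply

$$\Phi_t(N_t+\Delta_{t,n})-\Phi_t(N_t)\le S_{t+n+1}-S_t.$$

For $t\ge\sigma$ the right side is nonnegative.

Multiply (11) by $(ta_t)^{-1/2}/\ell_t$. Since $ta_t\ge1$, we have $(ta_t)^{-1/2}\le1$ and $a_t(ta_t)^{-1/2}\ge1/t$. Using (12) and $E_t\Delta_{t,n}=0$, we obtain for every $t\ge t_1$

$$\frac{1\{t<\sigma\}}{t\ell_t}\le C\sum_{n\ge0}\delta^nE_t[S_{t+n+1}-S_t]+\frac{Ce_t}{\ell_t}.$$

Take expectations and sum over $t$. For each $n$, the sum of $E[S_{t+n+1}-S_t]$ telescopes to at most $(n+1)\sup_tES_t$. With (10), this gives

$$\sum_{t\ge t_1}\frac{P(\sigma>t)}{t\sqrt{\log t}}<\infty.$$

Hence $P(\sigma=\infty)=0$. Q.E.D.

**PROOF OF THEOREM 5.2.** By Theorems 4.1 and 5.1, it suffices to show that $\{J_\infty<\infty,\ x_\infty\in X^\circ\}$ is null.

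We use an elementary observation. Suppose a smooth function vanishes at a point but is not flat there. Then one of its countably many derivatives in $(m,\tau)$, possibly the function itself, is a function $F$ with $F=0$ and $\nabla F\ne0$ at that point.

First let $J_\infty=0$. Then $x_\infty$ is the nonrandom action $x_1$, and $(\alpha+\beta x_1,\tau)$ has a density. By analyticity, $U_m\ne0$ there almost surely. Theorem 5.1(iii) then gives $B-b_0=0$ at this point. By (V) and the observation, the zeros of $(B-b_0)(x_1,\cdot,\cdot)$ lie on countably many smooth curves. So this case has probability zero.

Now let $0<J_\infty<\infty$. By analyticity $U_m$ is nowhere flat. The observation and Theorem 4.3(i) show that $U_m\neq0$ at the limit state, almost surely. Theorem 5.1(iii) therefore gives $H=H_\tau=0$.

The first equation says that $\hat\beta_\infty=\Lambda(\zeta)$. Differentiating the identity $H(x,J,\Lambda,m,\tau)=0$ gives $H_\tau+U_m\tau Jv\Lambda_\tau=0$. So the second equation says that $\Lambda_\tau(\zeta)=0$. By (V), one of the countably many derivatives $F$ of $\Lambda_\tau$ in $(m,\tau)$ satisfies $F(\zeta)=0$ and $\nabla F(\zeta)\ne0$. Fix this $F$. There are three cases.

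*Case 1: $F_J(\zeta)\ne0$.* This has probability zero by Theorem 4.3(ii).

*Case 2: $F_J(\zeta)=0$, but some higher derivative in $J$ is nonzero.* For some $k\ge1$, the point $\zeta$ lies in the set $\{\partial_J^kF=0,\ \partial_J^{k+1}F\ne0\}$. By the implicit function theorem, this set is covered by countably many nonrandom smooth graphs $J=j(x,m,\tau)$. For a graph containing $\zeta$, consider $F(x,j(x,m,\tau),m,\tau)$. This function vanishes at $(x_\infty,m_\infty,\tau)$. Because $F_J(\zeta)=0$, its gradient in $(m,\tau)$ there is $\nabla F(\zeta)\ne0$. Theorem 4.3(i) shows that this case has probability zero.

*Case 3: all derivatives of $F$ in $J$ vanish at $\zeta$.* For fixed $(x,m,\tau)$, the function $b$ and all its partial derivatives are analytic in $(J,\lambda)$ for $J>0$, since these variables enter only through the normal factor defining $\nu$. By (5.1) and implicit differentiation, $\Lambda$ and $F$ are analytic in $J$. Thus $F(x_\infty,J,m_\infty,\tau)=0$ for all $J>0$. For a rational $J'$ close to $J_\infty$, the function $F(x,J',m,\tau)$ vanishes at $(x_\infty,m_\infty,\tau)$ with nonzero gradient in $(m,\tau)$. Theorem 4.3(i) applies once more. Q.E.D.

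**PROOF OF THEOREM 5.3.** The multiplier $\exp(q_c(\tau)\arctan\beta)$ is positive, and it and its derivatives are bounded. So (A.1) and (A.2) are preserved.

Let $\Lambda(x,J,m,\tau;q)$ be the function defined by (5.1) when the multiplier is $\exp(q\arctan\beta)$ with $q$ constant. It is smooth, and

$$\partial\Lambda/\partial q=-\mathrm{Cov}_\nu(\beta,\arctan\beta)/(\tau Jv)<0.$$

The function belonging to $f_c$ is $\Lambda(x,J,m,\tau;q_c(\tau))$. Suppose its $\tau$-derivative is flat at some point. Then its first five total derivatives in $\tau$ vanish there. These equations can be solved successively for $q_c',\dots,q_c^{(5)}$ as smooth functions of the five numbers $(x,J,m,\tau,q_c(\tau))$.

The linear map $c\mapsto(q_c,q_c',\dots,q_c^{(5)})(\tau)$ is invertible, by the Vandermonde determinant. Hence $c$ lies in the image of a fixed smooth map from an open subset of $R^5$ into $R^6$. Such an image is null.

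The same argument applies to $B-b_0$, because $\partial b_0/\partial q>0$. Q.E.D.

**PROOF OF THEOREM 6.2.** (i) The polynomial in Proposition 6.1(i) is $b_0-c'(x)$. It vanishes identically exactly when $\mathrm{Cov}(\beta,\alpha+\beta x)=0$ and $E\beta=c'(x)$, which is the excluded case. So Theorem 5.2 applies. No endpoint maximizes $xE_\infty\beta-c(x)$, and hence outcome (a) occurs. Since $x^*$ is the unique maximizer of $r(\cdot,\theta)$, we have $x_t\to x^*$.

(ii) Write the quadratic form of $\Sigma^{-1}$ as $n_0(\alpha+\beta\bar x_0)^2+J_0\beta^2$, with $n_0,J_0>0$. For this proof only, include the prior in the sample statistics:

$$\bar x_t=\frac{n_0\bar x_0+\sum_{s\le t}x_s}{n_0+t},\qquad J_t=J_0+\min_a\Big[n_0(\bar x_0-a)^2+\sum_{s\le t}(x_s-a)^2\Big].$$

This changes $J_t$ by a bounded amount. Continue to write $z_t=x_{t+1}-\bar x_t$, and put $\beta_t=E_t\beta$ and $\tau_t=E_t\tau$.

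Given $\tau$ and $\mathcal F_t$, the slope is normal with mean $\beta_t$ and variance $1/(\tau J_t)$. Likewise $\beta_{t+1}-\beta_t$ is centered normal with variance $\tau^{-1}(J_t^{-1}-J_{t+1}^{-1})$. The posterior of $\tau$ is gamma, and its shape grows by $1/2$ each period.

Suppose that $J_\infty=\infty$ with positive probability. The estimates below are along paths in this event. There $\beta_t\to\beta$ and $\tau_t\to\tau$, and $x_t,\bar x_t\to x^*$ by Theorem 5.1(i).

Let $g_t=(c')^{-1}(\beta_t)$ be the myopic action. Put $D_t=g_t-\bar x_t$ and $\pi_n=x_{t+n+1}-g_t$, and let $T_t=\sum_{n\ge0}\delta^nE_t\pi_n^2$. By (6) and strong convexity,

$$0\le\sum_{n\ge0}\delta^nE_t\big[(\beta_{t+n}-\beta_t)\pi_n-\kappa\pi_n^2/2\big].$$

The Cauchy–Schwarz inequality gives $T_t\le4\kappa^{-2}\sum_n\delta^nE_t(\beta_{t+n}-\beta_t)^2$.

The definition of $J_t$ as a minimum gives $J_{t+n}-J_t\le\sum_{j<n}(\pi_j+D_t)^2$. Therefore

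$$E_t(\beta_{t+n}-\beta_t)^2=E_t\big[\tau^{-1}(J_t^{-1}-J_{t+n}^{-1})\big]\le\frac{2}{\tau_tJ_t^2}\sum_{j<n}E_t(\pi_j+D_t)^2+\frac{E_t[\tau^{-1}1\{\tau<\tau_t/2\}]}{J_t}.$$

The last term is exponentially small in $t$, by the gamma tail bound. Thus $T_t\le o(1)(T_t+D_t^2)+O(t^{-10})$. Since $z_t-D_t=\pi_0$, it follows that

$$|z_t-D_t|\le o(1)|D_t|+O(t^{-5}). \tag{13}$$

Now $N_t=\beta_t-c'(\bar x_t)=(c''(x^*)+o(1))D_t$. Write $N_{t+1}=N_t'+(\beta_{t+1}-\beta_t)$, where $N_t'=\beta_t-c'(\bar x_{t+1})$ is $\mathcal F_t$-measurable.

At dates with $|N_t|\ge t^{-4}$, (13) gives $z_t=(1+o(1))D_t$, and so

$$N_t'=N_t\big(1-(1+o(1))/t\big).$$

The variable $V=(\beta_{t+1}-\beta_t)/N_t'$ is conditionally symmetric. It satisfies $E_tV^2=o(1)$ and, for large $t$, $E_tV^4\le4(E_tV^2)^2$. For every real $s$,

$$\tfrac12\big(|1+s|^{1/2}+|1-s|^{1/2}\big)\le1-s^2/8+s^4.$$

For $|s|\le1$ this follows from the binomial series, and for $|s|>1$ the left side is at most $|s|^{1/2}$. Hence eventually $E_t|1+V|^{1/2}\le1$, and

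$$E_t|N_{t+1}|^{1/2}\le\big(1-2/(5t)\big)|N_t|^{1/2}.$$

At dates with $|N_t|<t^{-4}$, (13) gives $E_t|N_{t+1}|^{1/2}=O(t^{-2})$.

So $M_t=t^{1/3}|N_t|^{1/2}$ satisfies $E_tM_{t+1}\le M_t+t^{-3/2}$ for all large $t$. Start at any fixed date, and stop when this inequality or the condition $\bar x_t\in X^\circ$ first fails. The stopped version of $M_t+\sum_{s\ge t}s^{-3/2}$ is a nonnegative supermartingale, conditionally on the starting history. Therefore $M_t$ is almost surely bounded on $\{J_\infty=\infty\}$. By (13), $z_t=O(t^{-2/3})$ there. This makes $J_\infty$ finite, a contradiction.

Thus $J_\infty<\infty$ almost surely. Given $\mathcal F_\infty$ and $\tau$, the slope is normal with mean $\beta_\infty$ and positive variance. So learning is incomplete, and $\beta_\infty\ne\beta$ almost surely. By Theorem 5.1(ii), $x_\infty=(c')^{-1}(\beta_\infty)$, which is interior and differs from $x^*$. Q.E.D.

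## REFERENCES

AGHION, P., P. BOLTON, C. HARRIS AND B. JULLIEN, "Optimal Learning by Experimentation," *Review of Economic Studies* 58 (1991), 621–654.

BLACKWELL, D. AND L. DUBINS, "Merging of Opinions with Increasing Information," *Annals of Mathematical Statistics* 33 (1962), 882–886.

DEN BOER, A. V. AND B. ZWART, "Simultaneously Learning and Optimizing Using Controlled Variance Pricing," *Management Science* 60 (2014), 770–783.

EASLEY, D. AND N. M. KIEFER, "Controlling a Stochastic Process with Unknown Parameters," *Econometrica* 56 (1988), 1045–1064.

KAJI, T., M. KANDORI AND Y. YAMAMOTO, "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026, 2026a.

———, ——— AND ———, "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027, 2026b.

KIEFER, N. M. AND Y. NYARKO, "Optimal Control of an Unknown Linear Process with Learning," *International Economic Review* 30 (1989), 571–586.

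LAI, T. L. AND H. ROBBINS, "Iterated Least Squares in Multiperiod Control," *Advances in Applied Mathematics* 3 (1982), 50–73.

LE CAM, L., "On Some Asymptotic Properties of Maximum Likelihood Estimates and Related Bayes' Estimates," *University of California Publications in Statistics* 1 (1953), 277–330.

MCLENNAN, A., "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control* 7 (1984), 331–347.

PEMANTLE, R., "Nonconvergence to Unstable Points in Urn Models and Stochastic Approximations," *Annals of Probability* 18 (1990), 698–712.

QIANG, S. AND M. BAYATI, "Dynamic Pricing with Demand Covariates," arXiv:1604.07463, 2016.

ROTHSCHILD, M., "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory* 9 (1974), 185–202.

SCHÄL, M., "Conditions for Optimality in Dynamic Programming and for the Limit of n-Stage Optimal Policies to Be Optimal," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32 (1975), 179–196.

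STERNBY, J., "On Consistency for the Method of Least Squares Using Martingale Theory," *IEEE Transactions on Automatic Control* 22 (1977), 346–352.

WIELAND, V., "Learning by Doing and the Value of Optimal Experimentation," *Journal of Economic Dynamics and Control* 24 (2000), 501–534.
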